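\documentclass[11pt,aps,pra,notitlepage,tightenlines,nofootinbib]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,braket}
\usepackage[shortlabels]{enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtcolorbox{mainbox}{colback=blue!3,colframe=blue!30}

\newcommand{\leqt}[1]{\stackrel{\mbox{\scriptsize #1}}{\leq}}
\newcommand{\ketbra}[1]{\ket{#1}\!\!\bra{#1}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FH}{F_{\mathrm{H}}}
\newcommand{\EE}{E^{\mathrm{E}}}
\newcommand{\EEa}{E^{\mathrm{E,a}}}
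\newcommand{\TM}{\mathsf{M}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The entanglement-assisted reliability function is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The zero-rate error exponent of a classical-quantum channel has a single-letter formula without assistance, due to Holevo and Dalai. With activated non-signalling assistance it equals the umlaut information [Girardi et al., arXiv:2503.21479]. Girardi et al.\ asked what happens in between, when the parties share entanglement. We show that the exponent is then uncomputable, already for classical channels with strictly positive rational transition probabilities. No algorithm that accepts channels on arbitrary finite alphabets approximates it within any additive constant, either at zero rate or at any fixed positive rational rate. For classical-quantum channels, the zero-rate exponent cannot be approximated within any constant factor. Both results allow shared states of any form and any finite dimension, and both hold with and without activation by a noiseless channel. They also exclude every computable sequence of converse bounds converging to the exponent. The proofs combine a converse that tensorises with an encoding of the games of $\mathrm{MIP}^*=\mathrm{RE}$ into trace-norm inequalities for block matrices with prescribed zeros.
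\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

The reliability function of a channel is the best exponential rate at which the error probability can decay when information is sent at a given rate. Its limit at zero rate is a classical success of information theory. Shannon, Gallager and Berlekamp determined it for classical channels~\cite{SGB}. For a classical-quantum (CQ) channel $\NN:x\mapsto\rho_x$, Holevo~\cite{Holevo} and Dalai~\cite{Dalai} proved that
\begin{equation}\label{eq:HD}
E^{\emptyset}(0^+,\NN)=\max_{P}\sum_{x,x'}P(x)P(x')\Big(-\log\Tr\big[\sqrt{\rho_x}\sqrt{\rho_{x'}}\big]\Big).
\end{equation}
Girardi, Oufkir, Regula, Tomamichel, Berta and Lami~\cite{Umlaut,QUmlaut} solved the same problem for activated non-signalling codes. There the answer is the umlaut information,
\begin{equation}\label{eq:U}
E^{\mathrm{NS,a}}(0^+,\NN)=U(\NN)=\sup_P\Big(-\log\Tr\exp\sum_xP(x)\log\rho_x\Big).
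\end{equation}
For positive definite outputs, both expressions are maxima of explicit continuous functions on a simplex, so both can be computed to any precision.

Shared entanglement lies between these two resources, and~\cite{QUmlaut} asks whether the umlaut information describes it as well. The underlying problem is to find the formula that belongs between~\eqref{eq:HD} and~\eqref{eq:U}. For classical channels there is good reason to expect one. Entanglement does not change their capacity~\cite{BSST} or their strong converse exponent (see~\cite{Shariat}). It does not change their reliability above the critical rate either, because non-signalling codes obey the sphere-packing bound~\cite{Matthews,Polyanskiy}. On the other hand, it can lower the error in a single channel use~\cite{Prevedel,Hemenway} and raise the zero-error capacity~\cite{Leung}.

We prove that no formula that can be evaluated exists, even for classical channels.

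\subsection{Approach}

Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$~\cite{MIP}. Perfect strategies for nonlocal games are known to correspond to quantum independent sets in graphs~\cite{MRV}, and hence to zero-error codes. The closest earlier result that we know of is due to Bhattacharyya, Mehta and Zhao~\cite{BMZ}. They show undecidability of the one-shot zero-error capacity of CQ channels when the shared state is maximally entangled and the decoder is projective.

Two other lines of work are related. Boche and Deppe~\cite{BD} obtained non-computability results for the unassisted reliability function of channels with computable real entries. Their obstruction also affects the explicit sphere-packing and expurgated bounds, and is of a different kind from ours: our channels are given exactly, by positive rational numbers. For fully quantum channels, Cheng and Berta~\cite{CB} found that the entanglement-assisted random-coding exponent is superadditive. A need for regularisation does not by itself prevent computation, as the case of the regularised channel relative entropy shows~\cite{SS}.

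The difficulty with an error exponent is that the converse must cover all block lengths and all shared states. We deal with this by reducing every code to a test between two hypotheses. The overlap of these hypotheses is a block matrix $\Gamma$ indexed by pairs of channel inputs. Its trace norm is the fidelity of the receiver's two states before transmission, and each output of a classical channel multiplies $\Gamma$ entry by entry. An inequality between such trace norms that holds for blocks of every size extends automatically to any number of channel uses.

We then encode a game into an inequality of this kind. Losing pairs of answers become zeros of a block matrix. Entrywise multiplication by a Hadamard matrix tests whether the remaining entries come from a single shared state. One obstacle remains: the fidelity determines the error probability only up to a square, and this uncertainty would erase the gap supplied by the game. We remove enough of it by giving the receiver's states a small additional coherent component.

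\subsection{Overview of results}

Let $\EE(r,\NN)$ and $\EEa(r,\NN)$ be the entanglement-assisted error exponents at rate $r$, without and with activation. Our main result is Theorem~\ref{thm:classical}. Given a Turing machine $\TM$, a rational rate $r>0$ and an integer $g\geq1$, we compute a classical channel $W$ with strictly positive rational entries and an integer $b$ such that
\begin{equation}
\begin{aligned}
\TM\text{ halts}\quad&\Longrightarrow\quad \EE(r,W)\geq b+g,\\
\TM\text{ does not halt}\quad&\Longrightarrow\quad \EEa(0^+,W)\leq b .
\end{aligned}
\end{equation}
The first line uses no activation, while the second allows it. For CQ channels at zero rate, Theorem~\ref{thm:cq} replaces $b+g$ by $gb$. Consequently these exponents cannot be approximated within an additive constant in the classical case, or within a constant factor in the CQ case (Corollary~\ref{cor:main}). The alphabets depend on $\TM$, $r$ and $g$, and we make no claim about channels of a fixed size.

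Section~\ref{sec:bounds} proves the coding bounds. It also shows that a single-letter fidelity, with a reference system of unbounded dimension, determines the zero-rate exponent of every CQ channel within a factor of four. Section~\ref{sec:games} turns games into trace-norm inequalities, Section~\ref{sec:main} builds the channels, and Section~\ref{sec:outlook} lists open problems.

\section{Single-letter bounds with an unbounded reference}\label{sec:bounds}

\subsection{Notation and preliminaries}

Hilbert spaces are finite dimensional, logarithms are natural, and $[n]\coloneqq\{1,\dots,n\}$. For positive semi-definite operators, not necessarily normalised, set
\begin{equation}
F(\sigma,\tau)\coloneqq\big\|\sqrt\sigma\sqrt\tau\big\|_1,\qquad \FH(\sigma,\tau)\coloneqq\Tr\big[\sqrt\sigma\sqrt\tau\big].
\end{equation}
Both are additive under direct sums and multiplicative under tensor products, and $\FH\leq F\leq\sqrt{\Tr\sigma\,\Tr\tau}$. We use the Powers--St{\o}rmer inequality $\|\sqrt\sigma-\sqrt\tau\|_2^2\leq\|\sigma-\tau\|_1$~\cite{PS}. For $0\leq O\leq\id$, monotonicity of $F$ under the measurement $\{O,\id-O\}$ and the Cauchy--Schwarz inequality give
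\begin{equation}\label{eq:test}
F(\sigma,\tau)^2\leq\Tr[\sigma+\tau]\,\big(\Tr[\sigma(\id-O)]+\Tr[\tau O]\big).
\end{equation}
If $X$ and $Y$ have the same number of columns, their polar decompositions show that
\begin{equation}\label{eq:polar}
\|XY^\dagger\|_1=F(X^\dagger X,Y^\dagger Y).
\end{equation}
By the singular value decomposition, every $\Gamma$ with $\|\Gamma\|_1=1$ has a \emph{balanced factorisation} $\Gamma=XY^\dagger$, meaning that $X^\dagger X=Y^\dagger Y$ is a state.

A \emph{block matrix on} a finite set $\XX$ is an array $\Gamma=[\Gamma_{xx'}]_{x,x'\in\XX}$ of square matrices of a common, arbitrary size. A block matrix on $\XX_1\times\XX_2$ is also a block matrix on $\XX_1$, with larger blocks. For a scalar function $S$ on $\XX\times\XX$ we write $S\circ\Gamma\coloneqq[S(x,x')\Gamma_{xx'}]$. Products and powers of such functions are taken pointwise. We denote by $\Gamma[Z,Z']$ the submatrix with rows in $Z$ and columns in $Z'$, and by $X_x$ the block row of $X$ with index $x$.

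If $\XX$ is partitioned into classes labelled by $m$, with corresponding submatrices $\Gamma^{mm'}$, then
\begin{equation}\label{eq:blocks}
\|\Gamma\|_1\leq\sum_{m,m'}\|\Gamma^{mm'}\|_1,\qquad \|\Gamma^{mm'}\|_1+\|\Gamma^{m'm}\|_1\leq\|\Gamma\|_1\quad(m\neq m').
\end{equation}
For the second inequality, compress $\Gamma$ to the two classes. The off-diagonal part of the result is half the difference between it and its conjugate by $\id\oplus(-\id)$.

Consider now an entanglement-assisted code for a CQ channel $\NN:x\mapsto\rho_x$. Given a message $m$, Alice measures her half of a shared state and sends the outcome $x$. Bob's half is left in an unnormalised state $h_{x|m}\geq0$, and $\sum_xh_{x|m}=\sigma$ is a state independent of $m$. Such a family is an \emph{assemblage} with settings $m$. Every assemblage can be prepared from a purification of $\sigma$~\cite{HJW}. Bob decodes by measuring
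\begin{equation}\label{eq:tau}
\tau_m\coloneqq\sum_xh_{x|m}\otimes\rho_x .
\end{equation}
Let $\varepsilon^{\mathrm E}(M,\NN)$ be the infimum of the average error over all such codes with $M$ messages, with no bound on the dimension of $\sigma$. Following~\cite{QUmlaut}, the activated error is
\begin{equation}
\varepsilon^{\mathrm{E,a}}(M,\NN)\coloneqq\inf_{J\geq1}\varepsilon^{\mathrm E}(MJ,\NN\otimes\mathrm{Id}_J),
\end{equation}
where $\mathrm{Id}_J$ is the noiseless classical channel on $J$ symbols. We set
\begin{equation}
\EE(r,\NN)\coloneqq\liminf_{n\to\infty}-\frac1n\log\varepsilon^{\mathrm E}\big(\lceil e^{rn}\rceil,\NN^{\otimes n}\big),
\end{equation}
and define $\EEa(r,\NN)$ in the same way. Both are non-increasing in $r$, and $0^+$ denotes the limit $r\to0^+$. Clearly $E^\emptyset\leq\EE\leq\EEa\leq E^{\mathrm{NS,a}}$.

\subsection{Definition and basic properties}

Suppose that the output space is a direct sum of subspaces indexed by \emph{flags} $y$, and that $\rho_x=\bigoplus_y\rho_x^y$ for every $x$. Any CQ channel has this form with a single flag. For a classical channel $W$, the flags are the output symbols and $\rho_x^y=W(y|x)$.

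\begin{Def}[Overlap maps and assisted fidelity]
The overlap maps of $\NN$ act on block matrices on its input alphabet by
\begin{equation}
\GG_y(\Gamma)\coloneqq\Big[\Gamma_{xx'}\otimes\sqrt{\rho_x^y}\sqrt{\rho^y_{x'}}\Big]_{x,x'} .
\end{equation}
The assisted fidelity $f(\NN)$ is the infimum of $F(\tau_1,\tau_2)$ over all assemblages with two settings.
\end{Def}

\begin{lemma}\label{lem:basic}
The overlap maps have the following properties.
\begin{enumerate}[(1)]
\item If $\Gamma=XY^\dagger$, then $\|\GG_y(\Gamma)\|_1=F\big(\sum_xX_x^\dagger X_x\otimes\rho_x^y,\ \sum_xY_x^\dagger Y_x\otimes\rho_x^y\big)$.
\item If $\rho_x^y=\ketbra{\phi_x^y}$ for unnormalised vectors $\phi_x^y$, then $\|\GG_y(\Gamma)\|_1=\|G_y\circ\Gamma\|_1$, where $G_y(x,x')\coloneqq\braket{\phi_x^y|\phi_{x'}^y}$. For a classical channel, $G_y(x,x')=\sqrt{W(y|x)W(y|x')}$.
\item Every $\Gamma$ with $\|\Gamma\|_1=1$ yields an assemblage with $F(\tau_1,\tau_2)=\sum_y\|\GG_y(\Gamma)\|_1$.
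\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply~\eqref{eq:polar} to the matrices with block rows $X_x\otimes\sqrt{\rho_x^y}$ and $Y_x\otimes\sqrt{\rho_x^y}$. The block rows $X_x\otimes\bra{\phi_x^y}$ and $Y_x\otimes\bra{\phi_x^y}$ give the same fidelity, which proves (2). For (3), take a balanced factorisation, set $h_{x|1}=X_x^\dagger X_x$ and $h_{x|2}=Y_x^\dagger Y_x$, and sum (1) over $y$.
\end{proof}

\subsection{Operational interpretation}

The next bound turns an inequality for one channel use into a converse for all codes. The weights let us treat rare and common outputs differently.

\begin{prop}[Weighted fidelity converse]\label{prop:converse}
Let $c_y\geq0$ and $\Theta>0$ satisfy
\begin{equation}\label{eq:certificate}
\|\Gamma\|_1\leq\sum_yc_y\|\GG_y(\Gamma)\|_1\quad\text{for all block matrices }\Gamma,\qquad
\sum_yc_y^2\Tr\rho_x^y\leq\Theta\quad\text{for all }x .
\end{equation}
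Then $\varepsilon^{\mathrm{E,a}}(M,\NN^{\otimes n})\geq\Theta^{-n}/50$ for all $n\geq1$ and $M\geq2$. In particular, $\EEa(0^+,\NN)\leq\log\Theta$.
\end{prop}

\begin{proof}
Fix a code for $\NN^{\otimes n}\otimes\mathrm{Id}_J$ with $MJ$ messages, assemblage $h_{x^n,j|m}$, marginal $\sigma$ and error $\varepsilon$.

\medskip\noindent\textbf{First step: reduction to two hypotheses.} We split the messages at random, as in privacy amplification~\cite{Renner}. Set
\begin{equation}
a_{x^n,m}\coloneqq\frac1{MJ}\sum_jh_{x^n,j|m}\otimes\ketbra j,\qquad a_m\coloneqq\sum_{x^n}a_{x^n,m},\qquad\omega\coloneqq\frac{\sigma\otimes\id_J}{MJ}.
\end{equation}
Then $a_m\leq\omega$, $\sum_m\Tr a_m=1$ and $\Tr\omega=1/M$. For independent uniform signs $s_m$, with inverses taken on the support,
\begin{equation}
\mathbb E\Big\|\sum_ms_ma_m\Big\|_1^2\leqt{(i)}\frac1M\,\mathbb E\Big\|\sum_ms_m\,\omega^{-1/4}a_m\omega^{-1/4}\Big\|_2^2
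=\frac1M\sum_m\Tr\big[a_m\,\omega^{-1/2}a_m\omega^{-1/2}\big]\leqt{(ii)}\frac1M .
\end{equation}
Here (i) is H\"older's inequality and (ii) uses $a_m\leq\omega$. Fix signs for which the trace norm is at most $M^{-1/2}$. Let $h_{x^n}$ be the sum of $a_{x^n,m}$ over the messages with $s_m=1$, and $h'_{x^n}$ the sum over the others. Put $h=\sum_{x^n}h_{x^n}$, $h'=\sum_{x^n}h'_{x^n}$ and $\Gamma=\big[\sqrt{h_{x^n}}\sqrt{h'_{x'^n}}\big]$. Since $\Tr[h+h']=1$, Eq.~\eqref{eq:polar} and the Powers--St{\o}rmer inequality give
\begin{equation}\label{eq:start}
\|\Gamma\|_1=F(h,h')\geq\FH(h,h')\geq\tfrac12\big(1-M^{-1/2}\big)\geq50^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Second step: tensorisation.} For a string of flags $y^n$, let $c_{y^n}=\prod_ic_{y_i}$ and
\begin{equation}
\tau_{y^n}\coloneqq\sum_{x^n}h_{x^n}\otimes\rho_{x_1}^{y_1}\otimes\dots\otimes\rho_{x_n}^{y_n},
\end{equation}
and define $\tau'_{y^n}$ from $h'_{x^n}$ in the same way. Regard $\Gamma$ as a block matrix on the alphabet of the first use and apply~\eqref{eq:certificate}. Each resulting term is a block matrix on the alphabet of the second use, so we can apply~\eqref{eq:certificate} again. After $n$ steps, Lemma~\ref{lem:basic}(1) yields
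\begin{equation}
\|\Gamma\|_1\leq\sum_{y^n}c_{y^n}F(\tau_{y^n},\tau'_{y^n}).
\end{equation}

\medskip\noindent\textbf{Third step: from fidelity to error.} Let $O$ be the sum of the decoding operators of the messages with $s_m=1$, and let $O_{y^n}$ be its compression to the flag $y^n$. The numbers $e_{y^n}\coloneqq\Tr[\tau_{y^n}(\id-O_{y^n})]+\Tr[\tau'_{y^n}O_{y^n}]$ sum to at most $\varepsilon$. By~\eqref{eq:test} and the Cauchy--Schwarz inequality,
\begin{equation}
\|\Gamma\|_1^2\leq\Big(\sum_{y^n}c_{y^n}^2\Tr[\tau_{y^n}+\tau'_{y^n}]\Big)\Big(\sum_{y^n}e_{y^n}\Big)\leq\Theta^n\varepsilon .
\end{equation}
Together with~\eqref{eq:start}, this proves the claim.
\end{proof}

\begin{prop}[Codes from a single assemblage]\label{prop:achieve}
Suppose that an assemblage with $K\geq2$ settings satisfies $\FH(\tau_m,\tau_{m'})\leq\beta\leq1$ for all $m\neq m'$. Then:
\begin{enumerate}[(1)]
\item $\EE(0^+,\NN)\geq\frac12\log\frac1\beta$;
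\item $\EE(r,\NN)\geq(1-\delta)\log\frac1\beta-r$ whenever $\delta\in(0,1)$ and $K^\delta\geq2e^r$.
\end{enumerate}
\end{prop}

\begin{proof}
With a fresh copy of the shared state for each use, the parties implement the CQ channel $m\mapsto\tau_m$. Claim (1) is~\eqref{eq:HD} with the uniform distribution on two inputs.

For (2), a word in $[K]^n$ agrees in at least $\delta n$ positions with at most $2^nK^{(1-\delta)n}$ words. A greedy choice therefore gives $\lceil e^{rn}\rceil$ words that differ pairwise in at least $(1-\delta)n$ positions. For any family of states there is a measurement whose error on each state is at most the sum of its $\FH$-overlaps with the others (\cite{Holevo}; see also~\cite[Appendix~D]{QUmlaut}). Hence the error is at most $e^{rn}\beta^{(1-\delta)n}$.
\end{proof}

\begin{cor}\label{cor:sandwich}
For every CQ channel,
\begin{equation}
\frac12\log\frac1{f(\NN)}\leq\EE(0^+,\NN)\leq\EEa(0^+,\NN)\leq2\log\frac1{f(\NN)} .
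\end{equation}
These quantities are infinite if and only if two of the output states are orthogonal.
\end{cor}

\begin{proof}
The lower bound is Proposition~\ref{prop:achieve}(1). Use a single flag, with overlap map $\GG$. If $f=f(\NN)>0$, Lemma~\ref{lem:basic}(3) shows that~\eqref{eq:certificate} holds with $c=1/f$ and $\Theta=f^{-2}$, which gives the upper bound.

Two orthogonal outputs force $f=0$. Otherwise $F_0\coloneqq\min_{x,x'}F(\rho_x,\rho_{x'})>0$. For any assemblage, the matrix $\Gamma=[\sqrt{h_{x|1}}\sqrt{h_{x'|2}}]$ has trace norm one, and
$F(\tau_1,\tau_2)=\|\GG(\Gamma)\|_1\geq F_0\max_{x,x'}\|\Gamma_{xx'}\|_1\geq F_0/|\XX|^2$, where $\XX$ is the input alphabet.
\end{proof}

\begin{rem}\label{rem:positive}
Replace each $\rho_x$ by $(1-\zeta)\rho_x+\zeta\pi$, where $\pi$ is maximally mixed. Bob can add this noise himself, so every converse bound remains valid. Each $\tau_m$ moves by at most $2\zeta$ in trace norm. By the Powers--St{\o}rmer inequality, $\FH(\tau_m,\tau_{m'})$ grows by at most $2\sqrt{2\zeta}$. We use this to make our channels strictly positive.
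\end{rem}

\section{Nonlocal games and Schur multipliers}\label{sec:games}

A \emph{game} consists of a set $V=[Q]\times[d]$ of question--answer pairs $v=(q,a)$, with $d\geq2$, and a symmetric set $\CC\subseteq V\times V$ of \emph{conflicts}. We require that $((q,a),(q,a'))\in\CC$ whenever $a\neq a'$. We use the main result of Ji, Natarajan, Vidick, Wright and Yuen in the following form. Appendix~\ref{app:mip} explains the translation.

\begin{thm}[{\cite{MIP}}]\label{thm:mip}
An algorithm maps each Turing machine $\TM$ to a game in which $Q\geq4$ is a power of four, with the following properties.
\begin{enumerate}[(1)]
\item If $\TM$ halts, there are projective measurements $\{P_{qa}\}_{a\in[d]}$, $q\in[Q]$, on some space $\mathbb C^D$ such that $P_vP_{v'}=0$ for all $(v,v')\in\CC$.
\item If $\TM$ does not halt, then every two-player strategy using a finite-dimensional shared state has a pair of questions on which it produces a conflict with probability at least $1/2$.
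\end{enumerate}
\end{thm}

From now on, $V$ and $\CC$ refer to this game. Let $H$ be the $Q\times Q$ tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere. It is symmetric, its entries are $\pm1$, $H^2=Q\id$, and each of its rows sums to $\sqrt Q$. The vectors $\ket{\hat q}\coloneqq Q^{-1/2}H\ket q$ form an orthonormal basis. Define
\begin{equation}
S(v,v')\coloneqq\braket{q|\hat q'}=\frac{H_{qq'}}{\sqrt Q},\qquad\eta\coloneqq\frac1{288\,d^2Q^4}.
\end{equation}
A block matrix $\Delta$ on $V$ is \emph{admissible} if $\Delta_{vv'}=0$ for all $(v,v')\in\CC$. The restriction of a Schur multiplier to matrices with prescribed zeros is known as a relative Schur multiplier~\cite{NR}. The next proposition shows that the completely bounded trace norm of such a multiplier detects whether $\TM$ halts.

\begin{prop}[A trace-norm gap]\label{prop:gap}
Every block matrix $\Delta$ on $V$ satisfies $\|S\circ\Delta\|_1\leq\|\Delta\|_1$. Moreover:
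\begin{enumerate}[(1)]
\item If $\TM$ halts, there are an admissible density matrix $\Delta$ and a matrix $\Lambda$ with $\|\Lambda\|_\infty\leq1$ such that $\Tr[\Lambda\Delta]=\Tr[\Lambda(S\circ\Delta)]=1$.
\item If $\TM$ does not halt, every admissible $\Delta$ satisfies $\|S\circ\Delta\|_1\leq(1-\eta)\|\Delta\|_1$.
\end{enumerate}
\end{prop}

\begin{proof}
For (1), consider the isometry $I=\sum_{q,a}\ket{q,a}\!\!\bra q\otimes P_{qa}$ and the vector $\ket+=Q^{-1/2}\sum_q\ket q$. Set
\begin{equation}
\Delta\coloneqq I\Big(\ketbra+\otimes\frac{\id}D\Big)I^\dagger,\qquad\Lambda\coloneqq I\Big(\frac H{\sqrt Q}\otimes\id\Big)I^\dagger .
\end{equation}
Then $\Delta_{vv'}=P_vP_{v'}/(QD)$, so $\Delta$ is admissible, and $S\circ\Delta=I(Q^{-3/2}H\otimes\id/D)I^\dagger$. The two traces equal $\bra+H\ket+/\sqrt Q=1$ and $\Tr[H^2]/Q^2=1$.

For the other claims, let $\|\Delta\|_1=1$ and take a balanced factorisation $\Delta=XY^\dagger$, with $\sigma=X^\dagger X=Y^\dagger Y$. Put
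\begin{equation}
\alpha_v\coloneqq QX_v^\dagger X_v,\qquad\beta_v\coloneqq QY_v^\dagger Y_v,\qquad\alpha_q\coloneqq\sum_a\alpha_{qa},\qquad\beta_q\coloneqq\sum_a\beta_{qa}.
\end{equation}
Applying~\eqref{eq:polar} to the block rows $X_v\otimes\bra q$ and $Y_v\otimes\bra{\hat q}$, we see that $\|S\circ\Delta\|_1$ is the fidelity of the states
\begin{equation}
\mathsf A\coloneqq\frac1Q\sum_q\alpha_q\otimes\ketbra q,\qquad\mathsf B\coloneqq\frac1Q\sum_q\beta_q\otimes\ketbra{\hat q}.
\end{equation}
With $t\coloneqq\|\mathsf A-\mathsf B\|_1$, the Fuchs--van de Graaf inequality~\cite{FvdG} gives
\begin{equation}\label{eq:fvdg}
\|S\circ\Delta\|_1\leq1-t^2/8 .
\end{equation}
In particular, $S$ acts as a contraction. Compressing $\mathsf A-\mathsf B$ to $\ket q$ and to $\ket{\hat q}$, we also get
\begin{equation}\label{eq:marginals}
\|\alpha_q-\sigma\|_1\leq s,\qquad\|\beta_q-\sigma\|_1\leq s,\qquad\text{where }s\coloneqq Qt .
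\end{equation}
Assume now that $\Delta$ is admissible. We build a strategy whose conflict probability is at most $3dQs$ on every pair of questions.

\medskip\noindent\textbf{First step: support projectors.} Let $\Pi_v$ project onto the support of $\beta_v$, and put $N_q\coloneqq\sum_a\Pi_{qa}\leq d\id$. For a conflict $(v,v')$ we have $X_vY_{v'}^\dagger=0$, hence $\Pi_{v'}\alpha_v=0$. Distinct answers to the same question conflict, so
\begin{equation}
\Tr[N_q\alpha_q]=\sum_a\Tr[\Pi_{qa}\alpha_{qa}]\leq\Tr\alpha_q\leq1+s .
\end{equation}
Operator monotonicity of the square root gives $\sqrt{N_q}\geq\Pi_{qa}$, and therefore $\Tr[\sqrt{N_q}\beta_q]\geq\Tr\beta_q\geq1-s$. Using~\eqref{eq:marginals}, we obtain $\Tr[N_q\sigma]\leq1+2ds$ and $\Tr[\sqrt{N_q}\sigma]\geq1-2ds$. Thus $\Tr[(\id-\sqrt{N_q})^2\sigma]\leq6ds$. Since $(\id-\sqrt{N_q})^2\leq d\id$, it follows that
\begin{equation}\label{eq:almost}
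\Tr\big[(\id-\sqrt{N_{q'}})^2\alpha_q\big]\leq7ds\qquad\text{for all }q,q' .
\end{equation}

\medskip\noindent\textbf{Second step: Bob's measurement.} On question $q'$, write $N=N_{q'}$ and let $N^0$ be its support projector. Bob uses the square-root measurement $\{N^{-1/2}\Pi_{q'a'}N^{-1/2}\}_{a'}$~\cite{HW}, and answers arbitrarily on the remaining outcome $\id-N^0$. If $v=(q,a)$ and $v'=(q',a')$ conflict, then $\Pi_{v'}\alpha_v=0$ implies
\begin{equation}
\Tr\big[N^{-1/2}\Pi_{v'}N^{-1/2}\alpha_v\big]=\Tr\big[(N^{-1/2}-\id)\Pi_{v'}(N^{-1/2}-\id)\alpha_v\big].
\end{equation}
The right-hand side is non-negative for all $a,a'$, and its sum over all of them is $\Tr[(N^0-\sqrt N)^2\alpha_q]$. Adding the weight $\Tr[(\id-N^0)\alpha_q]$ of the remaining outcome gives the left-hand side of~\eqref{eq:almost}. The total weight of conflicts on the family $\{\alpha_{qa}\}_a$ is therefore at most $7ds$.

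\medskip\noindent\textbf{Third step: Alice's assemblage.} The operator $\tilde\sigma\coloneqq\sigma+\sum_q|\alpha_q-\sigma|$ dominates every $\alpha_q$, and $\Tr[\tilde\sigma-\alpha_q]\leq(Q+1)s$. Add $\tilde\sigma-\alpha_q$ to $\alpha_{q1}$ for each $q$, and divide all operators by $\Tr\tilde\sigma\geq1$. The result is an assemblage with settings $q$, which Alice can prepare. On every pair of questions, the conflict probability is at most $(7d+Q+1)s\leq3dQs$.

If $\TM$ does not halt, this forces $3dQs\geq1/2$, that is, $t\geq1/(6dQ^2)$. Then~\eqref{eq:fvdg} proves (2).
\end{proof}

\section{Uncomputability of the error exponents}\label{sec:main}

\subsection{A weighted family of rectangles}

The multipliers $G_y$ of a classical channel are non-negative and have rank one, so we cannot use $S$ directly. We pass instead to indicator functions of rectangles.

Call a pair $(v,v')$ \emph{marked} if $H_{qq'}=-1$. The indicator function of the unmarked pairs is $T\coloneqq(1+\sqrt Q\,S)/2$. Define the rational numbers
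\begin{equation}
\kappa\coloneqq\frac{1+\sqrt Q}2,\qquad\kappa_0\coloneqq\frac{1+(1-\eta)\sqrt Q}2,\qquad1<\kappa_0<\kappa\leq|V| .
\end{equation}
By Proposition~\ref{prop:gap}, if $\TM$ halts there is an admissible density matrix with $\|T\circ\Delta\|_1=\kappa$. If it does not, then $\|T\circ\Delta\|_1\leq\kappa_0\|\Delta\|_1$ for all admissible $\Delta$.

Fix $k\geq1$, and let $Z\coloneqq V^k$ and $Z_*\coloneqq Z\cup\{*\}$. A pair $(z,z')\in Z\times Z$ is \emph{barred} if some coordinate $(z_i,z'_i)$ is a conflict, or if no coordinate is marked. We use three types of rectangles $Z_u\times Z'_u\subseteq Z_*\times Z_*$, with weights $\lambda_u$:
\begin{enumerate}[(I)]
\item $\{z\in Z:z_i=v\}\times\{z'\in Z:z'_i=v'\}$ for each $i\in[k]$ and each marked $(v,v')$, with $\lambda_u=\kappa_0^k$;
\item $\{*\}\times Z_*$ and $Z\times\{*\}$, with $\lambda_u=1$;
\item $\{z\}\times\{z'\}$ for each barred pair, with $\lambda_u=1+k\kappa_0^k$.
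\end{enumerate}
Let $n_u$ be the number of rectangles of the same type as $u$, and put $\theta_u\coloneqq n_u\lambda_u^2$. There are at most $k|V|^2$ rectangles of type I. For all $u$ we have $n_u\leq|V|^{2k}$ and $\lambda_u\leq|V|^{2k}$. Hence
\begin{equation}\label{eq:weights}
\sum_u\frac{\lambda_u^2}{\theta_u}\leq3,\qquad\sum_u\theta_u\leq3|V|^{8k}\leq|V|^{9k}.
\end{equation}
We abbreviate $\Gamma[u]\coloneqq\Gamma[Z_u,Z'_u]$.

\begin{prop}[Non-halting case]\label{prop:no}
If $\TM$ does not halt, every block matrix $\Gamma$ on $Z_*$ satisfies $\|\Gamma\|_1\leq\sum_u\lambda_u\|\Gamma[u]\|_1$.
\end{prop}

\begin{proof}
Let $\Gamma'$ be $\Gamma[Z,Z]$ with its barred blocks set to zero. Then
\begin{equation}
\|\Gamma\|_1\leq\|\Gamma'\|_1+\sum_{u\in\mathrm{II}}\|\Gamma[u]\|_1+\sum_{u\in\mathrm{III}}\|\Gamma[u]\|_1 .
\end{equation}
Write $T_i(z,z')\coloneqq T(z_i,z'_i)$. Every pair that is not barred has a marked coordinate, so $(T_1\cdots T_k)\circ\Gamma'=0$. Telescoping gives
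\begin{equation}
\Gamma'=\sum_{i=1}^k\big(T_1\cdots T_{i-1}(1-T_i)\big)\circ\Gamma' .
\end{equation}
The matrix $\Gamma'$ is admissible in each coordinate, and entrywise multiplication preserves this property. Therefore
\begin{equation}
\|\Gamma'\|_1\leq\kappa_0^k\sum_i\|(1-T_i)\circ\Gamma'\|_1\leq\kappa_0^k\sum_{u\in\mathrm I}\|\Gamma'[u]\|_1
\leqt{(i)}\kappa_0^k\sum_{u\in\mathrm I}\|\Gamma[u]\|_1+k\kappa_0^k\sum_{u\in\mathrm{III}}\|\Gamma[u]\|_1 ,
\end{equation}
where (i) holds because each barred pair lies in at most $k$ rectangles of type I.
\end{proof}

In the halting case we need overlaps $\FH$ that scale like the square of a fidelity. The following lemma provides them.

\begin{lemma}\label{lem:square}
Suppose that $XY^\dagger=tAB^\dagger$, $XX^\dagger\geq w^2AA^\dagger$ and $YY^\dagger\geq w^2BB^\dagger$, where $t,w>0$. Then
\begin{equation}
\FH(X^\dagger X,Y^\dagger Y)\leq\frac{t^2}{w^2}\,\|A\|_2\|B\|_2 .
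\end{equation}
\end{lemma}

\begin{proof}
For $\xi>0$, let $R_X=(XX^\dagger+\xi\id)^{-1/2}$ and $R_Y=(YY^\dagger+\xi\id)^{-1/2}$. Since $x\mapsto x^{-1/2}$ is operator decreasing,
$A^\dagger R_XA\leq A^\dagger(w^2AA^\dagger+\xi\id)^{-1/2}A\leq\sqrt{A^\dagger A}/w$, and likewise for $B$. Thus
\begin{equation}
\Tr\big[X^\dagger R_XX\,Y^\dagger R_YY\big]=t^2\Tr\big[(A^\dagger R_XA)(B^\dagger R_YB)\big]\leq\frac{t^2}{w^2}\|A\|_2\|B\|_2 .
\end{equation}
As $\xi\to0$, we have $X^\dagger R_XX\to\sqrt{X^\dagger X}$ and $Y^\dagger R_YY\to\sqrt{Y^\dagger Y}$.
\end{proof}

\begin{prop}[Halting case]\label{prop:yes}
If $\TM$ halts, there are operators $h_z,h'_z\geq0$, $z\in Z_*$, such that $\sum_zh_z=\sum_zh'_z$ is a state and
\begin{equation}\label{eq:gamma}
\sum_u\theta_u\,\FH\Big(\sum_{z\in Z_u}h_z,\sum_{z\in Z'_u}h'_z\Big)\leq\gamma_k\coloneqq25\,k^2|V|^4\Big(\frac{\kappa_0}\kappa\Big)^{2k/5}.
\end{equation}
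\end{prop}

\begin{proof}
Take an admissible density matrix $\Delta$ with $\|T\circ\Delta\|_1=\kappa$, and define the block matrix on $Z$
\begin{equation}
\Gamma_0\coloneqq\Delta^{\otimes k}-(T\circ\Delta)^{\otimes k}.
\end{equation}
It vanishes on barred pairs, and it agrees with $\Delta^{\otimes k}$ on every rectangle of type I. Since $\kappa\geq3/2$, its trace norm $\nu$ satisfies $\nu\geq\kappa^k-1\geq\kappa^k/3$.

Let $\Gamma_0/\nu=XY^\dagger$ be a balanced factorisation. Let $C\coloneqq\sqrt{\Delta^{\otimes k}}$, so that $\|X\|_2=\|Y\|_2=\|C\|_2=1$. For $w\in(0,1]$, append columns to form
\begin{equation}
\tilde X\coloneqq\begin{pmatrix}X&wC&0\end{pmatrix},\qquad\tilde Y\coloneqq\begin{pmatrix}Y&0&wC\end{pmatrix}.
\end{equation}
Then $\tilde X\tilde Y^\dagger=\Gamma_0/\nu$, and both $\tilde X\tilde X^\dagger$ and $\tilde Y\tilde Y^\dagger$ dominate $w^2CC^\dagger$. For $z\in Z$, set $h_z=\tilde X_z^\dagger\tilde X_z$ and $h'_z=\tilde Y_z^\dagger\tilde Y_z$.

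The new columns make the two marginals differ, and the letter $*$ corrects this. The operators $\tilde X^\dagger\tilde X$ and $\tilde Y^\dagger\tilde Y$ both have trace $1+w^2$. Each lies within $2w+w^2\leq3w$ of $X^\dagger X\oplus0\oplus0$ in trace norm. Let $h_*$ and $h'_*$ be the positive and negative parts of $\tilde Y^\dagger\tilde Y-\tilde X^\dagger\tilde X$. Then $\Tr h_*=\Tr h'_*\leq3w$, and the sums of the two families over $Z_*$ coincide, with trace in $[1,5]$. Normalising can only decrease the left-hand side of~\eqref{eq:gamma}, so we estimate it before normalisation.

\begin{itemize}
\item For type I, apply Lemma~\ref{lem:square} with $t=1/\nu$. Use the rows of $\tilde X$ and $C$ indexed by $Z_u$, and the rows of $\tilde Y$ and $C$ indexed by $Z'_u$. Each overlap is at most $9\kappa^{-2k}w^{-2}$, and the weights $\theta_u$ sum to at most $k^2|V|^4\kappa_0^{2k}$.
\item For type II, each overlap is at most $\sqrt{3w\cdot5}\leq4\sqrt w$, and the weights sum to $4$.
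\item For type III, $\tilde X_z\tilde Y_{z'}^\dagger=0$. Hence $h_zh'_{z'}=0$ and the overlap vanishes.
\end{itemize}
The total is at most $9k^2|V|^4(\kappa_0/\kappa)^{2k}w^{-2}+16\sqrt w$. The choice $w=(\kappa_0/\kappa)^{4k/5}$ gives~\eqref{eq:gamma}.
\end{proof}

\subsection{Classical channels}

A code built from two settings loses a factor of two in the exponent, as in Proposition~\ref{prop:achieve}(1). To avoid this loss we use many settings, with a separate copy of the rectangles for each pair of them.

\begin{mainbox}
\begin{thm}[Halting and the reliability of a classical channel]\label{thm:classical}
There is an algorithm that takes a Turing machine $\TM$, a rational $r>0$ and an integer $g\geq1$. It returns an integer $b$ and a classical channel $W$ on finite alphabets, with strictly positive rational entries, such that:
\begin{enumerate}[(1)]
\item if $\TM$ halts, then $\EE(r,W)\geq b+g$;
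\item if $\TM$ does not halt, then $\varepsilon^{\mathrm{E,a}}(M,W^{\otimes n})\geq e^{-bn}/50$ for all $n\geq1$ and $M\geq2$, and hence $\EEa(0^+,W)\leq b$.
\end{enumerate}
\end{thm}
\end{mainbox}

\begin{proof}
The integers $K\geq2$ and $k\geq1$ are fixed in the last step.

\medskip\noindent\textbf{First step: the channel.} An input consists of a label $m\in[K]$ and a letter $z^{(m')}\in Z_*$ for every $m'\neq m$. The outputs are the labels and the triples $(m,m',u)$, where $m<m'$ and $u$ is one of the rectangles. Set $\mu\coloneqq1/(2K|V|^{9k})$ and
\begin{equation}
W_0\big((m,m',u)\,\big|\,x\big)\coloneqq
\begin{cases}
\mu\theta_u&\text{if $x$ has label $m$ and }z^{(m')}\in Z_u,\\
\mu\theta_u&\text{if $x$ has label $m'$ and }z^{(m)}\in Z'_u,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
With the remaining probability, $W_0$ outputs the label of $x$. By~\eqref{eq:weights}, this probability is at least $1/2$. All entries are rational and can be computed from $\TM$, $K$ and $k$.

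\medskip\noindent\textbf{Second step: converse.} Suppose that $\TM$ does not halt. Let $\Gamma$ be a block matrix on the input alphabet, partitioned according to the labels.

For the output $m$, the matrix $G_m\circ\Gamma$ is $\Gamma^{mm}$ multiplied on both sides by a diagonal matrix with entries at least $2^{-1/2}$. Hence $\|\Gamma^{mm}\|_1\leq2\|G_m\circ\Gamma\|_1$.

For $m<m'$, regard $\Gamma^{mm'}$ and $(\Gamma^{m'm})^\dagger$ as block matrices on $Z_*$, with rows indexed by $z^{(m')}$ and columns by $z^{(m)}$. Then
\begin{equation}
\begin{aligned}
\|\Gamma^{mm'}\|_1+\|\Gamma^{m'm}\|_1&\leqt{(i)}\sum_u\lambda_u\Big(\big\|\Gamma^{mm'}[u]\big\|_1+\big\|(\Gamma^{m'm})^\dagger[u]\big\|_1\Big)\\
&\leqt{(ii)}\sum_u\frac{\lambda_u}{\mu\theta_u}\big\|G_{(m,m',u)}\circ\Gamma\big\|_1 .
\end{aligned}
\end{equation}
Step (i) is Proposition~\ref{prop:no}. Step (ii) is the second inequality in~\eqref{eq:blocks}, applied to $G_{(m,m',u)}\circ\Gamma$. Summing over labels, we obtain the first condition in~\eqref{eq:certificate} with $c_m=2$ and $c_{(m,m',u)}=\lambda_u/(\mu\theta_u)$. For every input $x$,
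\begin{equation}
\sum_yc_y^2\,W_0(y|x)\leq4+\frac{K-1}\mu\sum_u\frac{\lambda_u^2}{\theta_u}\leq\frac{3K}\mu .
\end{equation}
So Proposition~\ref{prop:converse} applies with $\Theta=3K/\mu$.

\medskip\noindent\textbf{Third step: achievability.} Suppose that $\TM$ halts. Take $h_z,h'_z$ from Proposition~\ref{prop:yes}, with common marginal $\sigma$. For each unordered pair of labels, the parties share a purification of $\sigma$. On setting $m$, Alice uses the label $m$. For every $m'\neq m$ she obtains $z^{(m')}$ by measuring her half of the copy $\{m,m'\}$, preparing the family $h$ if $m<m'$ and the family $h'$ if $m>m'$.

Fix $m<m'$. The only outputs possible under both settings are the triples $(m,m',u)$. Their probabilities depend only on the label and on the outcome for the copy $\{m,m'\}$. For such an output, Bob's unnormalised states under the two settings are
\begin{equation}
\mu\theta_u\sum_{z\in Z_u}h_z\otimes\sigma'\qquad\text{and}\qquad\mu\theta_u\sum_{z\in Z'_u}h'_z\otimes\sigma',
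\end{equation}
where $\sigma'$ is the tensor power of $\sigma$ on the other copies. By~\eqref{eq:gamma}, $\FH(\tau_m,\tau_{m'})\leq\mu\gamma_k$.

\medskip\noindent\textbf{Fourth step: choice of parameters.} Obtain $W$ from $W_0$ as in Remark~\ref{rem:positive}, with a rational $\zeta\in(0,1)$ such that $2\sqrt{2\zeta}\leq\mu\gamma_k$. The converse still holds, and in the halting case all overlaps are at most $2\mu\gamma_k$.

Choose a rational $\delta\in(0,1/2)$ with $45\,\delta\log|V|<\log(\kappa/\kappa_0)$, and then $K$ with $K^\delta>2e^r$. Neither choice depends on $k$. Consider
\begin{equation}
g_k\coloneqq(1-\delta)\log\frac1{2\mu\gamma_k}-r-\log\frac{3K}\mu=(1-\delta)\log\frac1{2\gamma_k}-\delta\log\frac1\mu-r-\log(3K).
\end{equation}
We have
\begin{equation}
\lim_{k\to\infty}\frac{g_k}k=\frac25(1-\delta)\log\frac\kappa{\kappa_0}-9\delta\log|V|>0 .
\end{equation}
The algorithm can therefore find $k$ with $g_k>g+2$, which also ensures $2\mu\gamma_k<1$. It returns $W$ and an integer $b$ with $\log(3K/\mu)\leq b\leq\log(3K/\mu)+2$. Claim (1) follows from Proposition~\ref{prop:achieve}(2), and claim (2) from the second step.
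\end{proof}

\begin{rem}
The assemblage in the third step cannot have a maximally mixed marginal. Indeed, suppose that $h_{x|m}=A_{x|m}/D$ for measurements $\{A_{x|m}\}_x$ on $\mathbb C^D$. Operator concavity of the square root then gives
\begin{equation}
\FH(\tau_m,\tau_{m'})\geq\sum_{x,x'}\frac{\Tr[A_{x|m}A_{x'|m'}]}D\sum_y\sqrt{W_0(y|x)W_0(y|x')}\geq\mu ,
\end{equation}
because the rectangles cover $Z_*\times Z_*$ and $\theta_u\geq1$. Our assemblage has overlaps at most $\mu\gamma_k<\mu$.
\end{rem}

\subsection{Classical-quantum channels}

Quantum outputs can carry the signs of $S$ directly. This turns the additive gap into an arbitrarily large multiplicative one.

\begin{mainbox}
\begin{thm}[An arbitrary multiplicative gap for CQ channels]\label{thm:cq}
There is an algorithm that takes a Turing machine $\TM$ and an integer $g\geq1$. It returns an integer $b\geq1$ and a CQ channel $\NN$, whose output states are positive definite rational matrices, such that $E^\emptyset(0^+,\NN)\leq\log48$ and:
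\begin{enumerate}[(1)]
\item if $\TM$ halts, then $\EE(0^+,\NN)\geq gb$;
\item if $\TM$ does not halt, then $\EEa(0^+,\NN)\leq b$.
\end{enumerate}
\end{thm}
\end{mainbox}

\begin{proof}
Let $c\coloneqq6|\CC|/\eta$. Choose integers $b\geq2\log c$ and $\ell\geq2e^{2gb}$, and set $k\coloneqq4\ell^2$.

\medskip\noindent\textbf{First step: the channel.} The inputs are the pairs $(m,z)\in\{1,2\}\times V^k$. Writing $z_i=(q_i,a_i)$, define unit vectors in $\mathbb C\ket0\oplus(\mathbb C^k\otimes\mathbb C^Q)$ by
\begin{equation}
\ket{\phi_{1,z}}\coloneqq\frac1{\sqrt2}\Big(\ket0+\frac1{\sqrt k}\sum_i\ket i\ket{q_i}\Big),\qquad
\ket{\phi_{2,z}}\coloneqq\frac1{\sqrt2}\Big(\ket0-\frac1{\sqrt k}\sum_i\ket i\ket{\hat q_i}\Big).
\end{equation}
Their projectors are rational. With $S_i(z,z')\coloneqq S(z_i,z'_i)$ and $\bar S\coloneqq\frac1k\sum_iS_i$, we have $\braket{\phi_{1,z}|\phi_{2,z'}}=(1-\bar S(z,z'))/2$. On input $(m,z)$, the channel $\NN_0$ outputs, in mutually orthogonal subspaces:
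\begin{itemize}
\item the state $\phi_{m,z}$, with probability $1/3$, under a flag that we call $\diamond$;
\item for each $i\in[k]$ and $(v_1,v_2)\in\CC$ with $z_i=v_m$, the symbol $(i,v_1,v_2)$, with probability $1/(3k|\CC|)$;
\item the symbol $m$, with the remaining probability, which is at least $1/3$.
\end{itemize}
All inner products between the vectors $\phi_{m,z}$ are at least $1/4$. Any two output states therefore have $\FH\geq1/48$, and~\eqref{eq:HD} gives $E^\emptyset(0^+,\NN_0)\leq\log48$.

\medskip\noindent\textbf{Second step: converse.} Suppose that $\TM$ does not halt, and let $\Gamma$ be a block matrix on $V^k$. Put
\begin{equation}
p_i\coloneqq\sum_{(v_1,v_2)\in\CC}\big\|\Gamma[\{z_i=v_1\},\{z'_i=v_2\}]\big\|_1 .
\end{equation}
Setting these submatrices to zero changes $\Gamma$ by at most $p_i$ in trace norm and makes it admissible in coordinate $i$. Proposition~\ref{prop:gap} thus gives $\|S_i\circ\Gamma\|_1\leq(1-\eta)\|\Gamma\|_1+2p_i$. Averaging over $i$ and using the triangle inequality, we find
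\begin{equation}\label{eq:resolvent}
\eta\|\Gamma\|_1\leq\big\|(1-\bar S)\circ\Gamma\big\|_1+\frac2k\sum_ip_i .
\end{equation}

Now let $\Gamma$ be a block matrix on the full input alphabet. Between the labels $1$ and $2$, the multiplier $G_\diamond$ equals $(1-\bar S)/6$, while $G_{(i,v_1,v_2)}$ equals $1/(3k|\CC|)$ on its rectangle and vanishes elsewhere. Apply~\eqref{eq:resolvent} to $\Gamma^{12}$ and to $(\Gamma^{21})^\dagger$, and note that $\|\Gamma^{mm}\|_1\leq3\|G_m\circ\Gamma\|_1$. With~\eqref{eq:blocks}, this yields $\|\Gamma\|_1\leq c\sum_y\|G_y\circ\Gamma\|_1$. Proposition~\ref{prop:converse} then gives $\EEa(0^+,\NN_0)\leq2\log c\leq b$.

\medskip\noindent\textbf{Third step: achievability.} Suppose that $\TM$ halts. Take $\Delta$ and $\Lambda$ from Proposition~\ref{prop:gap}(1), and set
\begin{equation}
\Gamma_0\coloneqq\frac1\ell\sum_{j=0}^{\ell-1}\bar S^{\,j}\circ\Delta^{\otimes k}.
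\end{equation}
Since $\bar S$ acts as a contraction, $\|(1-\bar S)\circ\Gamma_0\|_1=\frac1\ell\|(1-\bar S^{\,\ell})\circ\Delta^{\otimes k}\|_1\leq2/\ell$.

To bound $\|\Gamma_0\|_1$ from below, write $\bar S^{\,j}$ as the average of $S_{i_1}\cdots S_{i_j}$ over independent uniform indices. The number $\Tr[\Lambda^{\otimes k}((S_{i_1}\cdots S_{i_j})\circ\Delta^{\otimes k})]$ equals $1$ when the indices are distinct, and always has modulus at most $1$. A repetition occurs with probability at most $\ell^2/(2k)=1/8$. Hence $\|\Gamma_0\|_1\geq\operatorname{Re}\Tr[\Lambda^{\otimes k}\Gamma_0]\geq3/4$.

Apply Lemma~\ref{lem:basic}(3) to the matrix $\Gamma$ whose only non-zero part is $\Gamma^{12}=\Gamma_0/\|\Gamma_0\|_1$. The symbols $m$ contribute nothing, since $\Gamma^{mm}=0$. Neither do the symbols $(i,v_1,v_2)$, since $\Gamma_0$ is admissible in every coordinate. We obtain an assemblage with
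\begin{equation}
\FH(\tau_1,\tau_2)\leq F(\tau_1,\tau_2)\leq\frac16\cdot\frac2\ell\cdot\frac43\leq\frac1\ell .
\end{equation}

Finally, obtain $\NN$ from $\NN_0$ as in Remark~\ref{rem:positive}, with $\zeta=1/(8\ell^2)$. Both upper bounds are preserved, and the overlap is now at most $2/\ell$. Proposition~\ref{prop:achieve}(1) gives $\EE(0^+,\NN)\geq\frac12\log(\ell/2)\geq gb$.
\end{proof}

Taking any machine that halts, we see that entanglement can multiply the zero-rate exponent of a CQ channel by an unbounded factor. The reason is that $1-\bar S$ has all its entries in $[1/2,3/2]$ and yet is nearly singular as a multiplier on the trace class. This is an analogue of the failure of norm-controlled inversion in the Wiener algebra~\cite{Nikolski}.

\subsection{Consequences for converse bounds}

\begin{cor}[Uncomputability]\label{cor:main}
Let $E$ be either $\EE$ or $\EEa$, and let $c\geq1$ be an integer.
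\begin{enumerate}[(1)]
\item Fix $r=0^+$ or a rational $r>0$. There is no algorithm that, given any classical channel $W$ with strictly positive rational entries, lists rational numbers whose infimum lies in $[E(r,W),\,E(r,W)+c]$.
\item There is no algorithm that, given any CQ channel $\NN$ with positive definite rational outputs, lists rational numbers whose infimum lies in $[E(0^+,\NN),\,cE(0^+,\NN)+c]$.
\end{enumerate}
The lists may be finite or infinite.
\end{cor}

\begin{proof}
For (1), apply Theorem~\ref{thm:classical} with $g=c+2$, using the rate $1$ if $r=0^+$. The list for $W$ would contain a number below $b+c+1$ exactly when $\TM$ does not halt. Running the algorithm in parallel with $\TM$ would then decide the halting problem. For (2), use Theorem~\ref{thm:cq} with $g=2c+2$ and the threshold $(2c+1)b$.
\end{proof}

Lists of length one show that the exponents cannot be approximated in the stated senses. Infinite lists show that no computable hierarchy of converse bounds converges to them, however slowly. In particular, these exponents are not given by any optimisation of a computable continuous function over states of computably bounded dimension. By Theorem~\ref{thm:classical}(2), the argument for (1) also applies to the exponent for sending a single bit.

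\section{Outlook}\label{sec:outlook}

For CQ channels with positive definite rational outputs, the outer terms of the chain
\begin{equation}
E^\emptyset(0^+,\NN)\leq\EE(0^+,\NN)\leq\EEa(0^+,\NN)\leq U(\NN)
\end{equation}
are computable, and we have shown that the two inner terms are not. The question of~\cite{QUmlaut} thus has a negative answer for the umlaut information and for every computable replacement of it. That work observed that the quality of communication can be harder to express than its quantity. With entanglement assistance this happens even for classical channels, whose capacity is given by Shannon's formula.

Several problems remain open. Our multiplicative gap uses quantum outputs, and we do not know whether the entanglement-assisted zero-rate exponent of a classical channel is always within a universal factor of the unassisted one. Our alphabets are very large, so the results leave room for exact formulas for small or symmetric channels. Finally, we have used the tensor-product model of entanglement. Commuting-operator strategies would need a separate argument, because Theorem~\ref{thm:mip}(2) says nothing about them.

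\appendix

\section{Derivation of Theorem~\ref{thm:mip} from its original form}\label{app:mip}

Section~12 of~\cite{MIP} computes from $\TM$ a finite two-player game with the following properties. If $\TM$ does not halt on the empty input, every finite-dimensional strategy wins with probability at most $1/2$. If it halts, there is a finite-dimensional strategy of value one that is projective and consistent (a `PCC strategy'). Consistency means that the shared vector $\psi\in\mathcal H\otimes\mathcal H$ satisfies $(P\otimes\id)\psi=(\id\otimes P)\psi$ for every projector $P$ used by either player.

Take as questions the disjoint union of the two players' question sets. Use a common answer set $[d]$ with $d\geq2$, counting invalid answers as losing. Declare two question--answer pairs to be in conflict, in either order, if they give different answers to the same question, or if their questions are asked together with positive probability and their answers lose. Add further questions, with conflicts of the first kind only, until $Q\geq4$ is a power of four.

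If $\TM$ does not halt, every strategy loses the original game with probability at least $1/2$. It does so on some pair of questions that is asked with positive probability, which gives (2).

Suppose that $\TM$ halts. Write $\psi=(\Psi\otimes\id)\sum_i\ket{ii}$. Consistency reads $P\Psi=\Psi P^{\mathsf T}$, so every projector of the strategy preserves the range of $\Psi$. If $P$ and $P'$ are projectors of the first and second player for a losing pair of answers, then $0=(P\otimes P')\psi=(PP'\otimes\id)\psi$. Hence $PP'$ vanishes on that range. Restricting all measurements to the range of $\Psi$, and giving a fixed answer to each added question, proves (1).

\end{document}
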